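\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation*}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\p}{\mathfrak{p}}
\DeclareMathOperator{\ad}{ad}

\title{Generic Controllability of Attention and Interpolating Datasets with Two Frozen Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Agrachev and Letrouit asked whether two generic softmax attention layers, applied repeatedly with frozen weights, can steer any sequence of tokens to any other. Constant and centrally symmetric sequences are always obstructed. For the remaining sequences, we prove that the answer depends on the number of heads. With $n$ tokens of dimension $d$, it is yes if each layer has more than $nd$ heads, even for arbitrarily many sequences at once, and no if each layer has fewer than $d/2$ heads. We also prove that for $d\geq3$ and any number of heads, including one, the failures are confined to a set of individual sequences of codimension at least two. Any finite dataset of inequivalent sequences avoiding this set can be mapped exactly to any other with the same lengths and repetitions. The proofs work by finding MLP neurons inside attention heads.
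\end{abstract}

\section{Introduction}

A deep residual network can be viewed as a control system in which each layer is a vector field. A few frozen fields can already interpolate arbitrarily large datasets if one chooses their order and step sizes \citep{clt,as}. \citet{al} proved this for generic pairs of permutation-equivariant fields, which they proposed as generalized attention layers. Their proof perturbs the fields within an infinite-dimensional space, so it does not apply to softmax attention. In their Section 2.4 they ask whether generic controllability still holds within that finite-dimensional family.

The closest work is \citet{mb}, who show that two frozen Gaussian heads interpolate outside an exceptional set of datasets. Other control results for transformers use adjustable MLP layers \citep{grr,clsl}. To answer the question of Agrachev and Letrouit, one has to determine whether any data are exceptional. The structure of the exceptions also matters for language: sentences share words, so a corpus lies in a null set of datasets.

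This work answers the question using an observation of \citet{hm}: a head of internal dimension 1, masked so that a token sees only itself and one other token, is an MLP neuron. Our heads are unmasked, but in Theorem \ref{thm:jets} we show that their Lie brackets locally reproduce every such two-token mask, and that the resulting neurons generate all Taylor polynomials. In Theorem \ref{thm:separate} we use this to rule out hidden relations between different sequences. Theorem \ref{thm:interpolate} then gives exact interpolation with any number of heads, where the only exceptions are individual sequences and do not depend on the rest of the dataset. Finally, we show in Theorem \ref{thm:many} that with more than $nd$ heads per layer the only exceptions are those forced by symmetry, and in Theorem \ref{thm:few} that this is false with fewer than $d/2$.

\section{Background}

\begin{definition}
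A \emph{sequence} is a tuple $X=(x_1,\dots,x_n)$ of tokens in $\R^d$, where $d\geq2$. The \emph{attention head} with $d$-by-$d$ parameter matrices $\theta=(A,V)$ is
\[
g_\theta(X)_i=V\,\frac{\sum_j \exp(x_i^TAx_j)\,x_j}{\sum_j\exp(x_i^TAx_j)}.
\]
We fix two \emph{layers} $F_1,F_2$, each a sum of $H$ heads, with parameters $(A_h,V_h)_{h=1}^{2H}$. A \emph{network} is a finite composition of maps $X\mapsto X+\tau F_\ell(X)$ with $\ell\in\{1,2\}$ and $\tau\in\R$. A \emph{flow network} is a finite composition of flows $e^{\tau F_\ell}$. These flows exist for all time because $F_\ell$ grows at most linearly.

A statement holds \emph{generically} if it holds for all parameters outside a meager null set. In particular, it then holds almost surely for Gaussian parameters.
\end{definition}

\begin{definition}
The \emph{pattern} of $X$ is the partition of its positions according to equality of tokens. Its \emph{pattern space} $\X$ consists of the sequences that are constant on each block of this partition. We call $X$ \emph{constant} if all its tokens agree, and \emph{symmetric} if $-X$ is a permutation of $X$. Sequences $X$ and $X'$ are \emph{equivalent} if the empirical measure of $X'$ equals that of $X$ or of $-X$.

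Let $L$ be the Lie algebra generated by $F_1$ and $F_2$. Each $G\in L$ defines a vector field on every pattern space, and we write $L(X)=\{G(X):G\in L\}$. A nonconstant sequence $X$ is \emph{regular} if $L(X)=\X$, and \emph{exceptional} otherwise.
\end{definition}

A head is an odd function, and $g_\theta(X)_i$ depends only on $x_i$ and the empirical measure. Flow networks therefore preserve patterns, symmetry, and equivalence. In particular, nonconstant symmetric sequences are exceptional, so the question of \citet{al} can have a positive answer only after they are removed.

We use two classical results. The \emph{orbit theorem} \citep{nagano,sussmann73} says that each orbit of the flow networks is a connected immersed analytic manifold with tangent spaces $L(X)$. It also applies to several sequences moving together. The \emph{Ax--Schanuel theorem} \citep{ax} concerns a tuple $g$ of analytic functions on a connected manifold, with Jacobian of generic rank $e$. It says that if $f_1,\dots,f_k\in\R[g]$ are linearly independent over $\Q$ modulo constants, then
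\begin{equation}\label{eqn:ax}
\operatorname{trdeg}_\R\R(g,\exp f_1,\dots,\exp f_k)\geq e+k.
\end{equation}
(Ax states the case $g=f$. Adjoining more functions raises the transcendence degree at least as much as the rank.)

\begin{notation*}
Fix a pattern with $s\geq2$ blocks, of sizes $w_1,\dots,w_s$. We identify $\X$ with $(\R^d)^s$, set $m=sd$, and write $\Delta\subset\X$ for the constant sequences. The field that moves only the $i$th token, with velocity $y$, is written $y\,\partial_i$. The \emph{$r$-jet} $j^rG$ of a field lists its partial derivatives of orders $0$ through $r$.

Let $\Sigma$ be the set of triples $a=(h,i,j)$ with $i\neq j$, and define
\[
Q_a=x_i^TA_h(x_j-x_i),\qquad E_a=\frac{w_j}{w_i}\exp Q_a,\qquad G_a=V_h(x_j-x_i)\,\partial_i.
\]
We call the $Q_a$ \emph{scores}, and set $Q_\alpha=\sum_a\alpha_aQ_a$ for an integer vector $\alpha$. Let $\bar V_\ell$ be the sum of the $V_h$ in layer $\ell$, and let $F_\ell^0=\sum_i\bar V_\ell x_i\,\partial_i$. Then
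\begin{equation}\label{eqn:layer}
F_\ell=F_\ell^0+\sum_{h\text{ in layer }\ell}\ \sum_i\frac{\sum_{j\neq i}E_{hij}G_{hij}}{1+\sum_{j\neq i}E_{hij}}.
\end{equation}
We write $E^{(\ell)}$ for the exponentials of layer $\ell$, and $\mathcal R_\ell$ for the ring $\R[X,E^{(\ell)}]$ with the denominators in Equation \ref{eqn:layer} inverted. Its elements expand as power series in $E^{(\ell)}$ with coefficients in $\R[X]$.
\end{notation*}

Through Theorem \ref{thm:many}, we assume the following generic conditions.
\begin{enumerate}
\item[(G1)] The $4H$ matrices $A_h,A_h^T$ are invertible and linearly independent over $\Q$.
\item[(G2)] The $V_h$ are invertible and nonscalar, they generate the Lie algebra $\mathfrak{gl}_d$, and the numbers $|\operatorname{tr}V_h|$ are distinct and nonzero.
\item[(G3)] For each $\ell$, the sums $\lambda_\kappa+\lambda_{\kappa'}$ ($\kappa\leq\kappa'$) of eigenvalues of $\bar V_\ell$ are distinct and nonzero, and $e^TA_1e\neq0$ for each complex eigenvector $e$ of $\bar V_\ell$.
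\end{enumerate}
Generation in (G2) is a Zariski-open condition, and it is met by $\operatorname{diag}(2,4,\dots,2^d)$ together with the all-ones matrix.

By (G1), the scores are linearly independent over $\Q$, as one sees from their terms bilinear in $x_i,x_j$. The $E_a$ are therefore algebraically independent over $\R(X)$, and we may treat them as independent variables in the field $\F=\R(X,E)$. By (G3), $F_\ell^0$ acts injectively on quadratic forms.

By (G2), the $G_a$ generate all fields $B(x_j-x_i)\partial_i$. These span the Lie algebra $\p$ of linear fields vanishing on $\Delta$, whose values span $\X$ at every point outside $\Delta$. We will twice use that an analytic map $\xi$ on a connected open set satisfies
\begin{equation}\label{eqn:commute}
D\xi(X)PX=P\xi(X)\text{ for all }P\in\p\quad\Longrightarrow\quad\xi(X)=b+tX
\end{equation}
for a fixed $b\in\Delta$ and scalar $t$. To see this, take $X_0\notin\Delta$. Every $P$ that kills $X_0$ kills $\xi(X_0)$, so $\xi(X_0)=b+tX_0$. The difference $\xi-b-tX$ solves the same linear equations and vanishes at $X_0$, so it vanishes near $X_0$ and hence everywhere.

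\section{Finding Neurons in Unmasked Attention}

Masking an entry of an attention matrix amounts to setting its exponential to 0. If we keep only one $E_a$, then Equation \ref{eqn:layer} becomes
\begin{equation}\label{eqn:neuron}
F_\ell^0+\frac{E_a}{1+E_a}G_a=F_\ell^0+\sigma\bigl(Q_a+\log(w_j/w_i)\bigr)G_a,
\end{equation}
where $\sigma$ is the logistic function. This is the gate that \citet{hm} use to build a SiLU neuron, with $x_j$ acting as the bias token. We are not allowed to mask our layers. The next lemma shows, however, that a subspace preserved by both layers does not depend on the mask.

\begin{lemma}\label{lem:masks}
For $\ell=1,2$, let $\nabla_\ell=F_\ell+B_\ell$ act on $\F^k$. Here $F_\ell$ differentiates each entry, and $B_\ell$ is a matrix over $\mathcal R_\ell$ whose value $B_\ell^0$ at $E=0$ is independent of $X$.
\begin{enumerate}
\item[(a)] Suppose $\omega\neq0$ has entries in $\R(X)[E]$, and $\nabla_2\omega=c\,\omega$ with $c\in\R(X,E^{(2)})[E^{(1)}]$. Then only one monomial in $E^{(1)}$ occurs in $\omega$. The same holds with the layers exchanged.
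\item[(b)] Every subspace of $\F^k$ preserved by $\nabla_1$ and $\nabla_2$ is defined by linear equations over $\R(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\omega=\sum_\alpha\omega_\alpha E^\alpha$, where the $E^\alpha$ are monomials in $E^{(1)}$. Since $\nabla_2$ does not raise degrees in $E^{(1)}$, the factor $c$ is free of $E^{(1)}$. Thus
\[
\nabla_2\omega_\alpha=(c-F_2Q_\alpha)\,\omega_\alpha.
\]
Fix a monomial order on $E^{(2)}$. Taking the smallest monomial of a series defines a valuation with residue field $\R(X)$. Let $y(X)E^\beta$ be the smallest term of a nonzero $\omega_\alpha$. No smaller monomial occurs in $\nabla_2\omega_\alpha$, so $c$ has nonnegative valuation. Writing $c^0$ for its residue and comparing coefficients of $E^\beta$, we get
\[
F_2^0y+B_2^0y=\bigl(c^0-F_2^0Q_{\alpha+\beta}\bigr)y.
\]
Define the degree of a rational function as that of its numerator minus that of its denominator. The operator on the left does not raise degrees. Looking at an entry of $y$ of largest degree, we find that $c^0-F_2^0Q_{\alpha+\beta}$ has degree at most 0.

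For two such pairs $(\alpha,\beta)$ and $(\alpha',\beta')$, the quadratic form $F_2^0(Q_{\alpha+\beta}-Q_{\alpha'+\beta'})$ therefore vanishes. By (G3) and (G1), $\alpha=\alpha'$.

(b) Let $\omega$ be the wedge product of a basis, scaled to have coprime entries in $\R(X)[E]$. The operator induced by $\nabla_2$ on the exterior power has the same form as $\nabla_2$ and sends $\omega$ to a multiple $c\,\omega$. By Gauss's lemma, $c\in\R(X,E^{(2)})[E^{(1)}]$. By (a) and coprimality, $\omega$ is free of $E^{(1)}$. It is likewise free of $E^{(2)}$. The subspace is cut out by the equation $v\wedge\omega=0$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:jets}
Regular sequences are dense in $\X$. At a regular sequence, every $r$-jet of a vector field on $\X$ is the $r$-jet of an element of $L$.
\end{theorem}

\begin{proof}
Let $J^r$ be the $\F$-span of $\{j^rG:G\in L\}$. By the product rule, $j^r[F_\ell,G]=(F_\ell+B_\ell)j^rG$, where the entries of $B_\ell$ are linear combinations of derivatives of $F_\ell$ of positive order. Since $F_\ell^0$ is linear, Lemma \ref{lem:masks} applies, and $J^r$ is defined over $\R(X)$.

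Let $\hat L$ consist of the fields $G$ over $\F$ with $j^rG\in J^r$ for all $r$. This is a Lie algebra because $j^r[G,G']$ is bilinear in the $(r+1)$-jets. Setting exponentials to 0 commutes with differentiation and preserves equations over $\R(X)$. Hence $\hat L$ contains the neuron in Equation \ref{eqn:neuron}. Expanding in powers of $E_a$ shows in the same way that it contains $e^{pQ_a}G_a$ for $p=1,2,\dots$.

If $\Lambda$ is one of the linear forms defining $J^r$, then $e^{-pQ_a}\Lambda(j^r(e^{pQ_a}G_a))$ is a polynomial in $p$ with infinitely many roots, so it is zero. Differentiating at $p=0$ gives
\begin{equation}\label{eqn:activation}
f(Q_a)\,G_a\in\hat L\quad\text{for every polynomial }f.
\end{equation}
In particular, $\p\subset\hat L$.

We now show that the polynomial fields in $\hat L$ have arbitrary jets at a point $X$ with $x_1\neq x_2\neq0$. Their values are arbitrary because $\p\subset\hat L$. Let $\mathfrak g\subset\mathfrak{gl}_m$ consist of the linear parts of those that vanish at $X$. Let $Z$ be the space of covectors $\zeta$ such that $R\otimes\zeta\in\mathfrak g$ for every vector $R$. Then $Z$ contains the annihilator of $\Delta+\R X$.

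Moreover, if $R\otimes\zeta\in\mathfrak g$ for a single $R\notin\Delta+\R X$, then $\zeta\in Z$. Indeed, we may choose $\eta\in Z$ with $\eta(R)=1$, and then
\[
[R'\otimes\eta,\,R\otimes\zeta]=R'\otimes\zeta-\zeta(R')\,R\otimes\eta.
\]

Write $u=x_2-x_1$, $A=A_1$, and $V=V_1$. For $\det B>0$, the substitution $u\mapsto Bu$, with $x_2,\dots,x_s$ fixed, is a composition of flows from $\p$. It therefore preserves the polynomial fields in $\hat L$. Applying it to Equation \ref{eqn:activation} yields
\[
f(Q^B)\,B^{-1}VBu\,\partial_1\in\hat L,\qquad\text{where }Q^B=(x_2-Bu)^TABu.
\]
Let $\zeta_B=dQ^B$ and $R_B=B^{-1}VBu\,\partial_1$, both evaluated at $X$. Taking $f(z)=(z-Q^B(X))^r$ gives a field whose leading term at $X$ is $\zeta_B^rR_B$.

If $y=Bu$ is not an eigenvector of $V$, then $R_B\notin\Delta+\R X$, so $\zeta_B\in Z$. For $b\in\Delta\cong\R^d$ we have
\[
\zeta_B(b+tX)=(b+2tx_2)^TAy-2t\,y^TAy.
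\]
Since $A$ is invertible and not skew-symmetric, this vanishes for a dense set of $y$ only when $t=0$ and $b=0$. Thus $Z$ contains every covector, and $\mathfrak g=\mathfrak{gl}_m$.

Next, $\zeta_B(R_B)=(Vy)^TAy-(x_2-y)^TAVy$ is nonzero for some $y$, because $x_2^TAV\neq0$. The leading terms of degree $r$ form a $\mathfrak g$-invariant space. They therefore include every $\zeta^rR$ with $\zeta(R)\neq0$, and these span all homogeneous fields of degree $r$.

It follows that $J^r$ is the whole jet space, so $L$ has arbitrary $r$-jets on a dense open subset of $\X$. Flows preserve this subset: the jet of $(e^{tF_\ell})^*G$ at a point is analytic in $t$, and its derivatives at $t=0$ are the jets of $(\ad F_\ell)^kG\in L$. The orbit of a regular sequence is open, so it meets this subset and is contained in it.
\end{proof}

\section{Separating Sequences}

Two sequences might each be controllable and yet be forced to move in lockstep. Such a link would be a change of coordinates preserving both layers. To rule it out, we first show that the layers determine the exponentials, and that the evolution of the scores determines the tokens.

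\begin{lemma}\label{lem:invariants}
Let $W_1,\dots,W_m\in L$ be linearly independent over $\F$. Write each $G\in L$ as $\sum_if_iW_i$, and let $\K\subset\F$ be the field generated over $\R$ by all these coefficients. Then $\F$ is algebraic over $\K$.
\end{lemma}

\begin{proof}
It suffices to show that the space $\mathcal D$ of derivations of $\F$ vanishing on $\K$ is zero. Every derivation of $\F$ over $\R$ is uniquely of the form
\[
\delta=\xi+\sum_av_aE_a\frac{\partial}{\partial E_a},
\]
where $\xi$ is a vector field over $\F$, acting on the exponentials by the chain rule. The identity $[F_\ell,G]=\sum_i(F_\ell f_i)W_i+\sum_if_i[F_\ell,W_i]$ shows that $F_\ell$ preserves $\K$. Hence $\ad F_\ell$ preserves $\mathcal D$. In the coordinates $(\xi,v)$, it acts by
\[
(\xi,v)\mapsto(F_\ell\xi-\delta F_\ell,\ F_\ell v).
\]
This has the form required in Lemma \ref{lem:masks}, so $\mathcal D$ is defined over $\R(X)$.

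If $(\xi,0)\in\mathcal D$, then $[\xi,G]=\sum_if_i[\xi,W_i]$. At a generic point this depends only on the value of $G$. The 1-jet of $G$ is arbitrary by Theorem \ref{thm:jets}, so $\xi=0$. Thus an element of $\mathcal D$ is determined by $v$.

The possible vectors $v$ form a subspace preserved by $F_1$ and $F_2$. Its reduced echelon basis is killed by both, hence by $L$, and is therefore constant. Let $\delta=(\xi,v)$ with $v$ in this basis. Then $\xi$ has entries in $\R(X)$, and $[F_\ell,\delta]=0$ because its $v$-part vanishes. The coefficient of $E_a^p$ in this equation gives
\[
p\,(\xi Q_a+v_a)\,G_a+[\xi,G_a]=0\qquad(p\geq1).
\]
Both terms must vanish. Equation \ref{eqn:commute} gives $\xi=b+tX$, and evaluating $\xi Q_a+v_a=0$ at $X=0$ gives $v=0$. Hence $\mathcal D=0$.
\end{proof}

\begin{lemma}\label{lem:observe}
The field $\R(X,E^{(\ell)})$ is algebraic over the subfield generated by the functions $F_\ell^kQ$, where $k\geq0$ and $Q$ ranges over the scores of both layers.
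\end{lemma}

\begin{proof}
We drop the subscript $\ell$, and let $a$ range over the indices of layer $\ell$. For $k\geq1$, induction gives
\[
F^kQ=(F^0)^kQ+\sum_aE_aP_{k,a}+O(E^2),
\]
where $P_{k,a}$ equals $(F^0Q_a)^{k-1}G_aQ$ plus terms of degree less than $2k$. It suffices to show that these functions have a Jacobian of full column rank in the variables $(X,E^{(\ell)})$ at $E=0$ and generic $X$. Suppose that $(\xi,v)$ is a polynomial vector in its kernel, so that
\[
\xi\bigl((F^0)^kQ\bigr)+\sum_av_aP_{k,a}=0\quad\text{for all }k\geq1\text{ and all }Q.
\]

If $v\neq0$, let $\bar v$ be its homogeneous part of top degree. The first term has bounded degree, so $\sum_a\bar v_a(F^0Q_a)^{k-1}G_aQ=0$ for all large $k$. The forms $F^0Q_a$ are distinct and nonzero, so a Vandermonde determinant gives $\bar v_aG_aQ=0$. But $G_aQ_a\neq0$ because $A_hV_h\neq0$. This is a contradiction, so $v=0$.

Now $\xi$ kills every component of every score in the eigenspace decomposition for $F^0$. Let $x_{i\kappa}$ be the coordinates of $x_i$ in an eigenbasis of $\bar V$. By (G3), the components with eigenvalue $2\lambda_\kappa$ include nonzero multiples of $x_{i\kappa}(x_{j\kappa}-x_{i\kappa})$ for all $i\neq j$. Adding the expressions for $(i,j)$ and $(j,i)$ shows that $\xi$ kills $x_{j\kappa}-x_{i\kappa}$. It then kills $x_{i\kappa}$ as well, so $\xi=0$.
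\end{proof}

\begin{theorem}\label{thm:separate}
Let $X$ and $X'$ be inequivalent regular sequences, of any lengths and patterns. For every $r$, the algebra $L$ contains a field with any prescribed $r$-jet at $X$ and zero $r$-jet at $X'$.
\end{theorem}

\begin{proof}
It suffices to find, for each $r$, some $G\in L$ with $G(X)\neq0$ and zero $r$-jet at $X'$. Indeed, $G$ is a coordinate field in suitable coordinates near $X$. By Theorem \ref{thm:jets}, the brackets $[G,G']$ then have arbitrary $(r-1)$-jets at $X$ and zero $(r-1)$-jets at $X'$.

Suppose instead that, for some $r$, every element of $L$ with zero $r$-jet at $X'$ vanishes at $X$. We show in four steps that $X$ and $X'$ are equivalent.

\emph{Step 1: the sequences are linked by a change of coordinates.} Suppose $G(X)=0$ and $G(X')\neq0$. If $G'$ has zero $r$-jet at $X'$, then it vanishes at $X$, and so does $(\ad G)^{r+1}G'$. Straightening $G$ near $X'$ and using Theorem \ref{thm:jets}, we see that the latter fields realize all $r$-jets at $X'$. Every element of $L$ would then vanish at $X$, which is false.

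Thus $G(X)=0$ implies $G(X')=0$. Repeating the argument with the sequences exchanged and $r=0$ gives the converse. By the orbit theorem, the orbit of $(X,X')$ is locally the graph of an analytic diffeomorphism $\varphi$ with $\varphi_*F_\ell=F_\ell$. In particular, both patterns have $s$ blocks. From now on we let $X$ vary, set $X'=\varphi(X)$, and write $Q'$ and $E'$ for the scores and exponentials of $X'$.

\emph{Step 2: $\varphi$ is algebraic.} The coefficients in Lemma \ref{lem:invariants} are preserved by $\varphi$. Hence $\R(X,E)$ and $\R(X',E')$ are algebraic over a common subfield, and together they generate a field of transcendence degree $m+|\Sigma|$. By Equation \ref{eqn:ax}, the two families of scores together have rank at most $|\Sigma|$ over $\Q$ modulo constants. Each family has this rank already, so
\[
Q'=MQ+\text{constant}
\]
for an invertible rational matrix $M$. By Lemma \ref{lem:observe}, $X'$ is algebraic over the functions $F_\ell^kQ'$, which lie in $\R(X,E^{(\ell)})$. This holds for both layers, so $X'$ is algebraic over $\R(X)$.

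\emph{Step 3: $\varphi$ is linear.} The exponentials are algebraically independent over the entries of $X$, $\varphi$, and $D\varphi$. The identity $\varphi_*F_\ell=F_\ell$ therefore persists when they are replaced by free variables. That is, for a fixed vector $c$ and all $y\in\R^\Sigma$,
\begin{equation}\label{eqn:link}
D\varphi(X)\,F_\ell(X,e^y)=F_\ell(\varphi(X),e^{My+c}).
\end{equation}
Put $y=tv$ with $v$ outside finitely many hyperplanes, and let $t\to\infty$. On each side we obtain a linear field in which every head sends each token's attention to one token.

Call the fields $V_h(x_j-x_l)\partial_i$ with $j\neq l$ \emph{elementary}. When $v$ crosses a hyperplane at a generic point, each limit changes by zero or by one elementary field. This is because distinct triples $(h,i,\{j,l\})$ give distinct hyperplanes $v_{hij}=v_{hil}$, where we set $v_{hii}=0$. Every elementary field arises as such a change. Hence $\varphi_*$ permutes the elementary fields and induces an automorphism of $\p$. Taking all entries of $v$ negative also shows that $\varphi_*F_1^0$ is a linear field acting as $\bar V_1$ on $\Delta$.

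Now complexify. The simply connected group of $\p$ acts transitively on $\C^m\setminus\Delta$ in two ways, related by this automorphism. That space is simply connected, so the stabilizers are connected. The stabilizers of $X$ and $\varphi(X)$ in the respective actions have the same Lie algebra, so they coincide. Thus $\varphi$ extends to a biholomorphism of $\C^m\setminus\Delta$, and by Hartogs' theorem to one of $\C^m$.

The point $\varphi(0)$ is a zero of $\p$ and of $\varphi_*F_1^0$, so $\varphi(0)=0$. Then $D\varphi(0)^{-1}\varphi$ commutes with $\p$ and is tangent to the identity at 0. By Equation \ref{eqn:commute}, it is the identity.

\emph{Step 4: $\varphi$ is a permutation up to sign.} The images of the elementary fields are the single-token subspaces, and their common kernel is $\Delta$. After relabeling the blocks, it follows that $\varphi$ applies one matrix $g$ to every token. Each $gV_hg^{-1}$ must equal $\pm V_{h'}$ for some $h'$. By (G2), it equals $V_h$, and $g$ is a scalar.

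Now $M=g^2I$. Sending all but one coordinate of $y$ to $-\infty$ in Equation \ref{eqn:link} leaves an identity between two neurons, $\sigma(y_a)=\sigma(g^2y_a+c_a)$. Thus $g=\pm1$ and $c=0$. The latter says that the block sizes of the two patterns are proportional, so $X$ and $X'$ are equivalent.
\end{proof}

\section{Interpolating Datasets with Two Heads}

The remaining concern is that exceptional sequences could form a wall between an input and its target.

\begin{lemma}\label{lem:walls}
Let $d\geq3$. Generically, the analytic set $\{X\in\X:L(X)\neq\X\}$ has codimension at least 2.
\end{lemma}

\begin{proof}
We need three more generic properties of the forms $Q_\alpha$ with $\alpha\neq0$:
\begin{enumerate}
\item[(i)] each has rank at least 3;
\item[(ii)] a form from layer 1 is never proportional to a form from layer 2;
\item[(iii)] none is an eigenvector of $F_1^0$ or $F_2^0$.
\end{enumerate}
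These are countably many Zariski-open conditions, so it suffices to check that each can hold. Set $A_h=A$ for one head occurring in $\alpha$, and set the other score matrices to 0. Then $Q_\alpha=\sum C_{ij}x_i^TAx_j$ with $C\neq0$. Let $A$ range over skew-symmetric matrices if $C$ is skew-symmetric, and over symmetric matrices otherwise. Since $d\geq3$, this yields forms of rank at least 3 that are not all proportional, giving (i) and (ii). For (iii), vary $\bar V_\ell$ and note that $SL_d$ preserves no nonzero quadratic form on $(\R^d)^s$ when $d\geq3$.

The set in the statement is proper by Theorem \ref{thm:jets}. Suppose it has codimension 1. Near some point it is then a connected analytic hypersurface $Y$, to which both layers are tangent. There are two cases.

First suppose that some $Q_\alpha$ with $\alpha\neq0$ takes a constant value $c$ on $Y$. By (i), every such polynomial $Q_\alpha-c$ is irreducible, so it generates the ideal of polynomials vanishing on $Y$. By (ii), there is a layer $\ell$ whose scores remain independent on $Y$ modulo constants. Equation \ref{eqn:ax} shows that, on $Y$, the $E^{(\ell)}$ are algebraically independent over the coordinates. We may therefore set them to 0 in the identity $F_\ell Q_\alpha=0$. So $F_\ell^0Q_\alpha$ vanishes on $Y$ and is a multiple of $Q_\alpha-c$, contradicting (iii).

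Otherwise all the scores remain independent on $Y$. Consider the prime ideal of elements of $\R[X,E]$ vanishing on $Y$. It is nonzero, since it contains the numerator of $\det(W_1,\dots,W_m)$ for the fields in Lemma \ref{lem:invariants}. By Equation \ref{eqn:ax} it has height 1, so it is generated by an irreducible polynomial $f$. Tangency gives $F_\ell f=c_\ell f$, where $c_\ell$ is a polynomial over $\mathcal R_\ell$ in the other layer's exponentials. Since exponentials do not vanish, Lemma \ref{lem:masks}(a) gives $f\in\R[X]$.

Taking the coefficient of $E_a$ shows that $f$ divides $G_af$. The zero set of $f$ is thus preserved by the flows of the $G_a$. These flows have open orbits outside $\Delta$, and $Y\not\subset\Delta$, so we have a contradiction.
\end{proof}

\begin{theorem}\label{thm:interpolate}
Let $d\geq3$ and $H\geq1$. Generically, the exceptional sequences have codimension at least 2 in every pattern space, and the following holds for every $N$. Let $X^1,\dots,X^N$ be pairwise inequivalent regular sequences of any lengths. Let $\tilde X^1,\dots,\tilde X^N$ be another such list, where $\tilde X^k$ has the same pattern as $X^k$. Then there is a network $T$ with
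\[
T(X^k)=\tilde X^k\qquad\text{for }k=1,\dots,N.
\]
There is also a flow network with this property.
\end{theorem}

\begin{proof}
There are countably many patterns, so the first claim follows from Lemma \ref{lem:walls}. Let $\mathcal M$ be the set of all such lists with the given patterns. It is obtained from a vector space by removing a closed analytic set of codimension at least 2, so it is open and connected.

We claim that $L$ spans the tangent space at every point of $\mathcal M$. For $N=1$ this is regularity. For $N\geq2$, Theorem \ref{thm:separate} provides fields $W_2,\dots,W_N\in L$ with arbitrary $N$-jets at $X^1$, such that $W_k$ has zero $N$-jet at $X^k$. Their nested bracket vanishes at $X^2,\dots,X^N$. Choosing the jets at $X^1$ to be those of one constant field and $N-2$ copies of the field $X-X^1$, we can give the bracket any value there. The same applies to each $X^k$, proving the claim.

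All orbits in $\mathcal M$ are therefore open, so $\mathcal M$ is a single orbit. This gives the flow network. The tangent space of an orbit is spanned by the pushforwards of $F_1$ and $F_2$ under flow networks \citep{sussmann73}. By appending conjugates of flows of duration 0, we may thus arrange that the output is a submersion as a function of the durations.

Finally, replace each flow by $p$ Euler steps. As $p\to\infty$, the outputs of these networks converge locally uniformly in the durations. By Brouwer's fixed point theorem, for large $p$ some nearby choice of durations reaches the targets exactly.
\end{proof}

\begin{example}
Take $d\geq3$ and $H=1$. Draw both heads, a vector $e_w$ for each word $w$ of a finite vocabulary, and positional encodings $p_1,p_2,\dots$ from independent Gaussians. Embed word $w$ in position $i$ as $e_w+p_i$. Each embedded sentence has a density, and there are countably many sentences. So almost surely all sentences of length at least 2 are regular and pairwise inequivalent. On this one event, every injective length-preserving map on any finite set of such sentences is computed exactly by a network built from the two heads.
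\end{example}

\section{Removing Exceptional Sequences with More Heads}

We now show that with enough heads, only symmetric sequences are exceptional. The strategy is a dimension count in the style of \citet{lobry}, except that we may perturb a layer only by changing its heads. The perturbations we use are heads of internal dimension 1. For $A=qk^T$ and $V=vk^T$,
\begin{equation}\label{eqn:rankone}
g_\theta(X)_i=v\,\psi(q\cdot x_i),\qquad\text{where }\psi=\frac{Z'}{Z}\text{ and }Z(z)=\sum_jw_je^{z\,k\cdot x_j}.
\end{equation}
As in \citet{hm}, such a head is a neuron. Here its activation $\psi$ is supplied by the sequence. It is bounded and analytic, and it is strictly increasing unless all $k\cdot x_j$ agree. This lets us use the linear independence of neurons and the location of their complex poles, as is done in identifiability results for MLPs \citep{sussmann92,fefferman}.

\begin{lemma}\label{lem:count}
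If $H>m$, then the following hold generically.
\begin{enumerate}
\item[(a)] The layers have no common nonconstant zero in $\X$.
\item[(b)] Let $X(t)$ be a trajectory of either layer, lying in an orbit $O\subset\X$. Then the functions $\theta\mapsto\lambda\cdot g_\theta(X(t))$, where $t\in\R$ and $\lambda$ is normal to $O$ at $X(t)$, span a finite-dimensional space.
\end{enumerate}
\end{lemma}

\begin{proof}
The solution sets whose dimensions we count are definable in the o-minimal structure $\R_{\exp}$ \citep{wilkie}. Dimension is therefore additive along fibers, and sets of positive codimension are null and nowhere dense.

Let $\Phi(\theta)$ be analytic and linear in $V$, and suppose its values span a space of dimension at least $\rho$, where $\rho\leq H$. We claim that the equation $\sum_{h=1}^H\Phi(\theta_h)=0$ has codimension at least $\rho$. By rescaling the $V_h$, we may instead consider $\sum_ht_h\Phi(\theta_h)=0$ with extra variables $t_h\neq0$. Where the vectors $\Phi(\theta_h)$ have rank $e$, this imposes $e$ conditions on $t$. If $e<\rho$, fix $e$ of the $\theta_h$ whose images form a basis. Each of the remaining $H-e$ is confined to a proper analytic set, giving $H$ conditions in total. This proves the claim.

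(a) Choose representatives $x_1,\dots,x_{s'}$ for the nonzero tokens of a nonconstant $X$ up to sign. We claim that the values of all heads span the $s'd$ directions in these tokens. Otherwise, for some nonzero $(\lambda_i)$, we have $\sum_{i\leq s'}(\lambda_i\cdot v)\psi(q\cdot x_i)=0$ for all $q,k,v$. Choose $k$ so that $\psi$ is not a polynomial, and $q$ so that the $|q\cdot x_i|$ are distinct and nonzero. Taylor expansion gives $\sum_i(\lambda_i\cdot v)(q\cdot x_i)^r=0$ for infinitely many $r$. This forces every $\lambda_i\cdot v$ to vanish, a contradiction.

So $F_1(X)=F_2(X)=0$ imposes at least $2s'd$ conditions on the parameters. The sequences with a given $s'$ form a set of dimension at most $s'd$, which proves (a).

(b) Consider trajectories of $F_2$; the other case is symmetric. For each $r$, apply the first claim to
\[
\Phi(\theta)=\bigl(\lambda\cdot(\ad F_2)^jg_\theta(X)\bigr)_{0\leq j\leq r}.
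\]
Consider the pairs $(X,\lambda)$ for which the values of $\Phi$ span at least $H$ dimensions and $\Phi$ sums to zero over the heads of $F_1$. Generically, they form a set of dimension at most $2m-H<m$.

The pairs with $X\in O$ and $\lambda$ normal to $O$ form a manifold of dimension $m$. The sum vanishes on this manifold, since $(\ad F_2)^jF_1\in L$. So the span has dimension less than $H$ on a dense subset of it, and by continuity on all of it.

The entries of $\Phi$ are the derivatives at 0 of $t\mapsto\lambda(t)\cdot g_\theta(X(t))$, where $\lambda(t)$ is the covector transported by the flow. Since $r$ is arbitrary, this analytic function of $(t,\theta)$ has rank less than $H$. Applying this to a basis of normal covectors proves (b).
\end{proof}

\begin{theorem}\label{thm:many}
Let $d\geq2$ and $H>nd$. Generically, every sequence with at most $n$ distinct tokens that is neither constant nor symmetric is regular. The interpolation statement of Theorem \ref{thm:interpolate} holds for all such sequences.
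\end{theorem}

\begin{proof}
Let $O$ be the orbit of such a sequence. Say that a token \emph{turns} if it is not confined to a line through the origin on $O$. By analyticity, there is a dense open set $O^\circ\subset O$ on which:
\begin{itemize}
\item a token vanishes only if it vanishes on all of $O$;
\item two tokens are linearly dependent only if they are so on all of $O$;
\item each turning token $x_i$ is linearly independent of $F_\ell(X)_i$ for some $\ell$.
\end{itemize}
For the last point, note that a direction fixed by both layers is fixed by $L$, so it is constant on $O$.

Fix $k$ and $v$. By Equation \ref{eqn:rankone}, the functions in Lemma \ref{lem:count}(b) restrict to
\begin{equation}\label{eqn:mlp}
q\mapsto\sum_i(\lambda_i\cdot v)\,\psi(q\cdot x_i).
\end{equation}
This is an MLP in the variable $q$, whose weight vectors are the tokens. Call a line \emph{active} if the terms with $x_i$ on that line have a nonconstant sum.

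Bounded smooth neurons on distinct lines cannot cancel. Indeed, suppose their sum is constant, and differentiate once perpendicular to each line but one. The remaining neuron is then a polynomial, and being bounded, it is constant. A finite-dimensional space of such MLPs therefore has only finitely many active lines in total. We conclude:
\begin{quote}
$(*)$ For $X\in O^\circ$ and $\lambda$ normal to $O$ at $X$, the line of a turning token is not active in Equation \ref{eqn:mlp}.
\end{quote}
Otherwise we could follow a layer that turns this token. Its line would remain active for small times and take infinitely many values, contradicting Lemma \ref{lem:count}(b).

\emph{No two turning tokens are parallel on $O$.} Suppose $x_j=c\,x_i$ on $O^\circ$, for a function $c$. For $\nu\perp x_i$, the covector $\nu\cdot dx_j-c\,\nu\cdot dx_i$ is normal to $O$. By $(*)$, $\psi(cz)-c\,\psi(z)$ is constant in $z$, so $\psi'(cz)=\psi'(z)$ for every $k$. If $|c|\neq1$, then $\psi'$ is constant, which is impossible for a bounded, strictly increasing $\psi$. The tokens are distinct, so $c=-1$ and $\psi'$ is even.

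This says that the empirical measure is symmetric about its mean $\bar x$. Hence $F_1(X)_i+F_1(X)_j=2\bar V_1\bar x$. The left side vanishes because $x_i+x_j=0$ on $O$. Thus $\bar x=0$ and $X$ is symmetric, a contradiction.

Each turning token is therefore alone on its line, and $(*)$ gives $\lambda_i=0$. In other words, on $O^\circ$ the orbit is tangent to every direction $y\,\partial_i$ of every turning token. It remains to show that all tokens turn.

\emph{If $x_i$ does not turn, then $x_i\otimes(x_j-x_l)$ is constant on $O$ for all $j,l$.} Write $x_i=c\,e$ with $e\neq0$ fixed. For $\nu\perp e$, the covector $\nu\cdot dx_i$ is normal to $O$. Along a trajectory of either layer, the meromorphic functions $z\mapsto\psi_t(c(t)z)$ therefore span a finite-dimensional space. Their poles, which are the zeros of $Z_t(c(t)z)$, lie in a fixed discrete set.

By Hurwitz's theorem, these zeros and their multiplicities do not depend on $t$. By Hadamard's factorization theorem, $Z_t(c(t)z)$ changes only by a factor $e^{b(t)z}$. So the exponents $c\,k\cdot x_j$ change only by a common translation, and by continuity their differences are constant. This holds for every $k$, proving the claim.

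Now suppose that two tokens $x_i,x_j$ do not turn, and let $u=x_i-x_j\neq0$. Then $u\otimes u$ is constant on $O$, so $u$ is constant. Since $x_i\otimes u$ and $u\otimes(x_l-x_i)$ are constant, every token is constant. This contradicts Lemma \ref{lem:count}(a).

Suppose finally that exactly one token $x_i$ does not turn. Differentiating $x_i\otimes(x_j-x_i)$ in the directions $y\,\partial_j$ gives $x_i=0$ on $O$. Then $0=F_1(X)_i=\bar V_1\bar x$ on $O$, which is impossible because $y\,\partial_j$ changes $\bar x$.

Thus every token turns and $O$ is open, so the sequence is regular. The nonregular points of each pattern space now form finitely many subspaces of codimension at least $d\geq2$. The proof of Theorem \ref{thm:interpolate} therefore applies without Lemma \ref{lem:walls}.
\end{proof}

Some lower bound on the number of heads is necessary.

\begin{theorem}\label{thm:few}
If $2H<d$, then the following holds on a nonempty open set of parameters. For every $n\geq2$, there is a nonsymmetric sequence of $n$ distinct tokens that every network and flow network merely translates.
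\end{theorem}

\begin{proof}
We look for a vector $u\neq0$ with $u^TA_hu=0$ for all $2H$ heads. When $A_h=e_he_d^T$, the vector $u=e_d$ is a solution, and the gradients $e_1,\dots,e_{2H}$ of the equations are independent there. By the implicit function theorem, a solution exists for all nearby parameters.

Let $x_i=b+t_iu$, where the $t_i$ are distinct and $b$ is chosen so that the mean is nonzero. Then
\[
x_i^TA_h(x_j-x_l)=(t_j-t_l)\,b^TA_hu
\]
does not depend on $i$. In each head, all tokens thus have the same attention weights and receive the same update. Both layers change only $b$, as claimed.
\end{proof}

\begin{remark}
\citet{al} allow any number $k\geq2$ of layers. The interpolation statement of Theorem \ref{thm:many} holds for every such $k$, since extra layers can be ignored. The proof of Theorem \ref{thm:few} applies whenever $kH<d$.
\end{remark}

\section{Limitations}

Our results give no bounds on the depth or step sizes of the interpolating network, and they use steps of both signs. They concern the architecture in the question of \citet{al}, with full $d$-by-$d$ parameter matrices and without layer normalization or a causal mask.

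Theorems \ref{thm:many} and \ref{thm:few} determine the required number of heads up to a constant factor when $n$ is fixed, but they leave the range $d/2\leq H\leq nd$ open. In particular, we do not know whether the number of heads must grow with $n$. With at most $nd$ heads, we describe the exceptional sequences only by a rank condition, and we bound their codimension only for $d\geq3$.

Finally, we do not classify datasets containing constant or symmetric sequences, which obey further constraints. Constant sequences evolve linearly. The inequivalent symmetric sequences $(x,-x)$ and $\sqrt2\,(x,0,0,-x)$ move in lockstep, since in both cases a head gives $x$ the velocity $Vx\tanh(x^TAx)$.

\section{Discussion}

We have shown that, apart from the obstructions imposed by symmetry, generic controllability holds for softmax attention with many heads and fails with few. For $d\geq3$, that failure is limited to individual sequences: the size of a dataset and the tokens its sequences share create no further obstruction, even with only two heads.

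\citet{hm} built neurons out of attention by choosing the weights and the mask. Our proofs show that their neurons also govern layers in which neither can be chosen. Lemma \ref{lem:masks} establishes this at generic points of a pattern space. A version of it that holds along every invariant subvariety could remove the dependence on $n$ from Theorem \ref{thm:many}, and would be a natural next step.

\end{document}
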